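# Optimal Class-specific Coverage in Online Set-valued Classification with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction turns a classifier into a set-valued predictor with a prescribed coverage rate $1-\alpha$. Under bandit feedback the learner is told only whether one guessed label was right, so it cannot observe its own coverage. Wang and Qiao (2024) bounded the gap between realized and nominal class-specific coverage after $T$ rounds. We determine how small this gap can be. Under a standard density condition, the best high-probability bound for learners whose sets approach the oracle sets is $(r^*+o(1))/\sqrt T$. We give a formula for $r^*$, attain it without knowing the distribution, and prove that no adaptive policy or update rule improves it. The constant vanishes exactly when almost every context admits at most two labels. We also give a simple algorithm with a finite-sample gap of leading order $\sqrt{\alpha(1-\alpha)/T}\,\bigl(\sum_{j\ne k}1/(p_jp_k)\bigr)^{1/4}$, up to a logarithm, where the class priors $p_k$ are unknown. With three or more classes, this order is minimax optimal for every prior.

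## 1. Introduction

A wrong prediction in medical screening or fraud detection can be costly, and the costliest cases often belong to rare classes. A classifier used in such applications should report its uncertainty, and the report should be reliable for every class.

Conformal prediction (Vovk et al., 2005) does this by returning a set of labels. Its class-specific version controls coverage within each class (Sadinle et al., 2019), and its online version adjusts the sets after each observed error (Gibbs & Candès, 2021). Both need true labels. Wang and Qiao (2024) removed this requirement with Bandit Class-specific Conformal Prediction (BCCP), which pulls one of $K$ labels per round and learns only whether it was correct.

Their main theorem bounds the coverage gap of a class with prior $p_k$. Under uniform pulls the bound has order $\sqrt{K/(Tp_k)}$, and under no policy does it fall below order $1/\sqrt{Tp_k}$. It does not improve for small $\alpha$, and it comes with no lower bound.

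We replace this theorem by an optimal one. Our contributions are: (1) an unbiased label estimator that also uses wrong pulls (Proposition 3.1); (2) a sharper bound for BCCP itself, valid for arbitrary data sequences (Corollary 3.3); (3) a finite-sample bound that adapts to unknown priors and, for a single rare class, improves $p_{\min}^{-1/2}$ to $p_{\min}^{-1/4}$ (Theorem 3.4); (4) our main result, the exact optimal constant for each distribution and confidence level (Theorem 3.6); (5) the resulting minimax rate for every prior, and a characterization of when the rate $T^{-1/2}$ can be beaten (Corollary 3.7).

Section 2 reviews earlier work and fixes the setting. Section 3 presents the algorithms and theorems, Section 4 evaluates them in examples, and Section 5 concludes. Proofs are in Appendix A.

## 2. Preliminary

### 2.1 Conformal Prediction

Let $\mathcal X$ be a standard Borel space and $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$. Fix $\alpha,\delta\in(0,1)$ and write $\bar\alpha=\alpha(1-\alpha)$. For $(X,Y)\sim P$, let $p_k=P(Y=k)>0$ and $q_k(x)=P(Y=k\mid X=x)$. Given a conformity score $s:\mathcal X\times\mathcal Y\to[0,1]$, the oracle set is
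$$\mathcal C^*(x)=\{k:s(x,k)\ge\tau_k^*\},\qquad P\bigl(s(X,k)<\tau_k^*\mid Y=k\bigr)=\alpha. \tag{1}$$

Online methods learn $\tau_k^*$ by gradient descent on the check loss $\rho_\alpha(s,\tau)=(s-\tau)(\alpha-\mathbb 1\{s<\tau\})$. Their coverage proofs use the fact that a threshold outside the range of the scores is pushed back (Gibbs & Candès, 2021; Angelopoulos et al., 2023), and we use it too. With full feedback, Liu et al. (2026) obtain coverage bounds that scale with $\sqrt{\bar\alpha}$. Han et al. (2026) prove lower bounds on the number of labeled examples needed for class-conditional sets under distribution shift.

### 2.2 Multi-armed Bandit and Adaptive Sampling

Importance weighting is the usual response to bandit feedback in classification (Kakade et al., 2008). Control variates reduce its variance (Robins et al., 1994; Dudík et al., 2011), and a label known to be wrong also carries information (Ishida et al., 2017).

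Choosing sampling probabilities to minimize variance goes back to Neyman (1934), with pilot-based and model-based versions in Hahn et al. (2011) and Zrnic and Candès (2024). Armstrong (2022) and Li and Simchi-Levi (2026) study efficiency bounds over adaptive designs. Our lower bound shares their local viewpoint and the idea of averaging the policy over time. Their targets are population parameters, whereas realized coverage is a random quantity that the learner influences.

### 2.3 Set-valued Classification with Bandit Feedback

In round $t\le T$ the learner sees $X_t$, reports a set $\widehat{\mathcal C}_t$, pulls $A_t\sim\pi_t(\cdot\mid X_t)$, and observes $B_t=\mathbb 1\{A_t=Y_t\}$. The data are i.i.d. from $P$ unless stated otherwise. Define
$$g_{t,k}=\alpha-\mathbb 1\{k\notin\widehat{\mathcal C}_t\},\qquad D_{t,k}=\sum_{u\le t}\mathbb 1\{Y_u=k\}g_{u,k},\qquad T_k=\sum_{t\le T}\mathbb 1\{Y_t=k\}.$$
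The coverage gap of class $k$ is $\mathrm{CvgGap}_k=|D_{T,k}|/T_k$, and $\mathrm{CvgGap}=\max_k\mathrm{CvgGap}_k$. Throughout, $0/0=0$.

A *threshold learner* reports $\widehat{\mathcal C}_t=\{k:s^{t-1}(X_t,k)\ge\tau_k^{t-1}\}$, where the $[0,1]$-valued score $s^{t-1}$ and the thresholds are determined before round $t$. Its regret is
$$\mathrm{Reg}_k=\max_{u\in[0,1]}\frac1T\sum_{t\le T}\mathbb 1\{Y_t=k\}\bigl[\rho_\alpha(s^{t-1}(X_t,k),\tau_k^{t-1})-\rho_\alpha(s^{t-1}(X_t,k),u)\bigr].$$

Theorem 3.2 of Wang and Qiao (2024) concerns BCCP with learning rate $\eta$ and $\pi_t(k\mid\cdot)\ge c_k$. With probability at least $1-\delta$, for all $k$,
$$\mathrm{CvgGap}_k\le\frac1{T_k}\Bigl(\frac{|\tau_k^T|}{\eta}+\frac{2L}{3c_k}+\sqrt{2L\textstyle\sum_tb_k^t}\Bigr),\qquad L=\log\frac{2K}\delta, \tag{2}$$
where $b_k^t=\mathbb E[\mathbb 1\{Y_t=k\}/\pi_t(k\mid X_t)\mid\text{past}]\ge p_k$.

To our knowledge, (2) is the best existing bound on realized class-specific coverage in this protocol. Wang and Qiao (2025) add out-of-distribution detection and bound the expected recall from below. Other work treats different protocols: semi-bandit feedback (Ge et al., 2025; Yang et al., 2026), intermittent feedback (Wang et al., 2025), selection with limited feedback (Gollapudi et al., 2026), separate label queries (Skalse et al., 2026), and counterfactual outcomes (Qiao et al., 2026).

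## 3. Towards the Optimal Bandit Conformal

We first improve the label estimator and relate the coverage gap to its error. We then choose the policy, first for the worst case and then for each distribution.

### 3.1 Estimating $\mathbb 1\{Y_t=k\}$

A *design* $d=(\pi,m,\beta)$ consists of three functions of $x$: a policy $\pi$ with positive coordinates, and vectors $m,\beta\in[0,1]^K$. Its estimator is
$$Z_k=m_k+\frac{\mathbb 1\{A=k\}}{\pi_k}(B-m_k),\qquad \Delta_k=Z_k+\beta_k\Bigl(1-\sum_jZ_j\Bigr). \tag{3}$$
BCCP uses $m=\beta=0$. The vector $Z$ is the usual doubly robust estimator. The correction in $\Delta$ uses the fact that exactly one label is true, so each pull informs every class. Let $e_y$ be the $y$-th unit vector and $\varepsilon=\Delta-e_Y$.

**Proposition 3.1.** *Every design satisfies $\mathbb E[\varepsilon\mid X,Y]=0$. Let $v_k=q_k(1-q_k)/\pi_k$. The design with $m=q$ and $\beta=v/\mathbf 1^\top v$ satisfies*
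$$\mathbb E[\varepsilon\varepsilon^\top\mid X]=\Psi(q,\pi):=\operatorname{diag}(v)-\frac{vv^\top}{\mathbf 1^\top v}-\operatorname{diag}(q)+qq^\top. \tag{4}$$

### 3.2 The Quantile of the Conformity Score

Algorithm 1 is the BCCP update with the estimator (3). The score may be trained on past observations in any way.

> **Algorithm 1: Bandit Conformal with a Design**
>
> Require learning rates $\eta_k>0$, and set $\tau_k^0=0$. For $t=1,\dots,T$:
> 1. Receive $X_t$ and report $\widehat{\mathcal C}_t=\{k:s^{t-1}(X_t,k)\ge\tau_k^{t-1}\}$.
> 2. Using a design chosen from the past, pull $A_t$ and compute $\Delta_t$ by (3).
> 3. Set $\tau_k^t=\tau_k^{t-1}+\eta_k\Delta_{t,k}g_{t,k}$ for all $k$.

**Theorem 3.2.** *Fix any data sequence and a class $k$, and suppose $|\varepsilon_{t,k}|\le U$ for all $t$. Let $V_{t,k}=\sum_{u\le t}g_{u,k}^2\,\mathbb E[\varepsilon_{u,k}^2\mid\text{past}]$. For any $w,L>0$, with probability at least $1-2e^{-L}$, every $t\le T$ with $V_{t,k}\le w$ satisfies*
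$$|D_{t,k}|\le\frac1{\eta_k}+1+\sqrt{2wL}+\frac23UL.$$
*Moreover, $T\,\mathbb E[\mathrm{Reg}_k]\le1/\eta_k+\eta_k\sum_t\mathbb E[\Delta_{t,k}^2]$.*

Good coverage makes large gradients rare, which in turn reduces $V_{t,k}$. This already sharpens the guarantee for the unmodified BCCP.

**Corollary 3.3.** *Let $m=\beta=0$, $\pi_t(k\mid\cdot)\ge c_k>0$ and $L\ge1$. For any fixed data sequence, with probability at least $1-2e^{-L}$,*
$$|D_{T,k}|\le\sqrt{2\bar\alpha\,(1/c_k-1)\,T_kL}+\frac2{\eta_k}+\frac{6L}{c_k}.$$

### 3.3 The Policy for Unknown Priors

The factor $1/c_k-1$ tends to zero as $c_k\to1$, so a rare class can be monitored almost perfectly at the expense of common ones. The leading terms of the gaps are equalized by $\pi_k=1/(1+\lambda p_k)$. Algorithm 2 estimates this policy.

> **Algorithm 2: Bandit Conformal with Estimated Priors**
>
> Let $L=\log(6K/\delta)$ and $n_0=\lceil8L\rceil$.
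> 1. For $k=1,\dots,K$, pull arm $k$ until it has been correct $n_0$ times, keeping all thresholds at $0$. If this takes $N_k$ rounds, set $\hat p_k=n_0/N_k$.
> 2. Find the $\lambda>0$ for which $\pi_k=1/(1+\lambda\hat p_k)$ sums to one.
> 3. On the remaining rounds, run Algorithm 1 with the design $(\pi,0,0)$ and $\eta_k=8/(\hat p_k\sqrt{\bar\alpha\lambda T})$.

Define
$$\Gamma(p)=\Bigl(\sum_{j\ne k}\frac1{p_jp_k}\Bigr)^{1/2},\qquad H(p)=\sum_k\frac1{p_k},$$
where the first sum runs over ordered pairs. Note that $\Gamma\le H\le K/p_{\min}$.

**Theorem 3.4.** *For every $P$ and $T$, with probability at least $1-\delta$, Algorithm 2 satisfies*
$$\mathrm{CvgGap}\le5\sqrt{\frac{\bar\alpha\,\Gamma(p)L}{T}}+\frac{132\,H(p)L}{T}.$$
*Moreover, $\mathbb E[\mathrm{Reg}_k]\le17H(p)/\sqrt{\bar\alpha T}+9H(p)L/T$ for all $k$.*

### 3.4 The Optimal Coverage Gap

We now let the design depend on the context, and we impose a standard condition for quantile estimation.

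**Assumption 3.5.** There are $s$ and $\tau^*$ satisfying (1) with the following properties. In a neighborhood of $\tau_k^*$, the variable $s(X,k)$ has a bounded density, and its density given $Y=k$ is bounded away from zero. The scores used by a threshold learner satisfy $\mathbb E|s^{t-1}(X_t,k)-s(X_t,k)|\le Ct^{-c}$ for some constants $C,c>0$.

The last condition is trivial for a fixed score. Let $g_k^*(x)=\alpha-\mathbb 1\{k\notin\mathcal C^*(x)\}$ and $W(x)=\operatorname{diag}(g_k^*(x)/p_k)$. Write $\kappa(\Sigma)$ for the $(1-\delta)$-quantile of $\|\mathcal N(0,\Sigma)\|_\infty$. Define
$$\Sigma(\pi)=\mathbb E\bigl[W(X)\,\Psi(q(X),\pi(X))\,W(X)\bigr],\qquad r^*=\inf_\pi\kappa(\Sigma(\pi)), \tag{5}$$
where the infimum is over policies bounded away from zero.

A lower bound must exclude two kinds of degenerate learner. The first obtains coverage from uninformative sets, for instance by including each label according to a coin toss. We therefore call a learner *consistent at $P$* if
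$$\frac1T\sum_{t\le T}\mathbb P\bigl(\widehat{\mathcal C}_t\ne\mathcal C^*(X_t)\bigr)\to0.$$
By Lemma A.1, every threshold learner with vanishing expected regret is consistent. When $s(x,k)=q_k(x)$, so is every learner with vanishing gap and asymptotically minimal set size.

The second kind has $P$ built into it. As usual in efficiency theory, we remove this advantage by perturbing $P$ slightly. For bounded $f$ with $\mathbb E[f(X,Y)\mid X]=0$, let $\mathbb P_{T,f}$ denote i.i.d. sampling from the density $1+f/\sqrt T$ relative to $P$. A learner *attains $r$ at $P$* if for every such $f$, including $f=0$,
$$\limsup_{T\to\infty}\mathbb P_{T,f}\bigl(\mathrm{CvgGap}>r/\sqrt T\bigr)\le\delta.$$

To attain $r^*$, we treat designs as experts. Fix a refining sequence of finite partitions that generates the $\sigma$-field of $\mathcal X$. Let $d_1,d_2,\dots$ list the designs that take constant rational values on the cells of one of these partitions, with $d_1=(\text{uniform},0,0)$. The matrix $Q^d(x,y)=\mathbb E[\varepsilon\varepsilon^\top\mid X=x,Y=y]$ can be computed from $d$ alone.

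> **Algorithm 3: Bandit Conformal with Design Experts**
>
> 1. Run Algorithm 1 for $n=\lceil T^{1/3}\rceil$ rounds with $d_1$ and $\eta_k=n^{-1/2}$.
> 2. Set $\hat p_k=\frac1n\bigl(1+K\sum_{t\le n}B_t\mathbb 1\{A_t=k\}\bigr)$ and $\widehat W_t=\operatorname{diag}(g_{t,k}/\hat p_k)$. For a design $d$, set $\widehat\Sigma^d=\frac Kn\sum_{t\le n}B_t\widehat W_tQ^d(X_t,A_t)\widehat W_t$.
> 3. Let $\mathcal D_T$ contain $d_1$ and each $d_j$, $j\le\log T$, whose policy is everywhere at least $1/\log T$. Choose $\hat d\in\mathcal D_T$ to minimize $\kappa(\widehat\Sigma^d)$.
> 4. On the remaining rounds, restart the thresholds and run Algorithm 1 with $\hat d$ and $\eta_k=(\log T)/\sqrt T$.

**Theorem 3.6.** *Let Assumption 3.5 hold.*

1. *Algorithm 3 is consistent at $P$, has expected regret $\tilde{\mathcal O}(T^{-1/2})$, and attains every $r>r^*$ at $P$.*
2. *No learner that is consistent at $P$ attains any $r<r^*$ at $P$.*

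Here $\tilde{\mathcal O}$ hides powers of $\log T$. Part 2 allows randomized learners, arbitrary adaptive policies, and sets that are not of threshold form.

**Corollary 3.7.** *Let $L=\log(2K/\delta)$, and let $z_\delta$ be the $(1-\delta/2)$-quantile of $\mathcal N(0,1)$.*

1. *For any policy $\pi$ bounded away from zero, with $b_k=\mathbb E[\mathbb 1\{Y=k\}/\pi_k(X)]$, we have $r^*\le\max_k\sqrt{2(b_k-p_k)L}/p_k$.*
2. *$r^*=0$ if and only if $q(X)$ almost surely has at most two nonzero coordinates.*
3. *For $K\ge3$ and every prior $p$, the supremum of $r^*$ over distributions with prior $p$ and scores satisfying Assumption 3.5 obeys*
$$\frac{z_\delta}5\sqrt{\bar\alpha\,\Gamma(p)}\le\sup r^*\le\sqrt{2\bar\alpha\,\Gamma(p)L}.$$

The last term of (2) alone has asymptotic constant $\max_k\sqrt{2b_kL}/p_k$. Part 1 therefore shows that Theorem 3.6 strictly improves it for every such distribution and fixed policy. For $\delta\le1/K$, the two sides of Part 3 agree up to a universal constant. The leading term of Theorem 3.4 is then optimal jointly in $\alpha$, $K$, $p$ and $\delta$.

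## 4. Examples

We evaluate the bounds analytically and report no experiments.

**Balanced classes:** With uniform pulls, the square-root term of (2) is about $K\sqrt{2L/T}$. Corollary 3.3 replaces the variance factor $K^2$ by $\bar\alpha K(K-1)$. Little more is possible in the worst case. If $X$ is uniform on $[0,1]$ and independent of $Y$, and $s(x,k)=x$, then (4), convexity in $\pi$ and symmetry give
$$\min_\pi\max_k\Sigma_{kk}(\pi)=\bar\alpha(K-1)(K-2).$$
For $K=10$ and $\alpha=0.05$, these three factors are $100$, $4.28$ and $3.42$.

**One rare class:** Let $p_1=\epsilon\le K^{-2}$ and let the other priors be equal, so that $\Gamma\asymp K/\sqrt\epsilon$. The leading orders of $\sqrt T\,\mathrm{CvgGap}$, without logarithms, are:

| Guarantee | Order |
|---|---|
| Bound (2), uniform policy | $\sqrt K\,\epsilon^{-1/2}$ |
| Bound (2), any policy | at least $\epsilon^{-1/2}$ |
| Theorem 3.4, optimal for $K\ge3$ | $\sqrt{\bar\alpha K}\,\epsilon^{-1/4}$ |

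**Pairwise confusion:** Suppose each context is compatible with at most two labels, and the pair is unknown and varies with the context. Algorithm 3 then attains every $r>0$, while (2) remains of order $T^{-1/2}$. A third possible label on any set of positive probability makes that order unavoidable for consistent learners.

## 5. Conclusion

The optimal class-specific coverage gap under bandit feedback is determined by the covariance (4) and the policy optimization (5). In the worst case it depends on the priors through $\Gamma(p)$, and a simple algorithm achieves that dependence in finite samples.

Several questions remain. The exact constant and the lower bound are asymptotic in $T$. Algorithm 3 establishes attainability, but its list of designs is impractical, and a version that fits $q$ with a neural network would be useful. Finally, our policies serve coverage alone, and it is open how to balance coverage against the reward from correct pulls.

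## References

- Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS*.
- Angelopoulos, A., Candès, E., Tibshirani, R. (2023). Conformal PID control for time series prediction. *NeurIPS*.
- Armstrong, T. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.
- Dudík, M., Langford, J., Li, L. (2011). Doubly robust policy evaluation and learning. *ICML*.
- Freedman, D. (1975). On tail probabilities for martingales. *Ann. Probab.*
- Ge, H., Bastani, H., Bastani, O. (2025). Stochastic online conformal prediction with semi-bandit feedback. *ICML*.
- Gibbs, I., Candès, E. (2021). Adaptive conformal inference under distribution shift. *NeurIPS*.
- Gollapudi, S., Kollias, K., Munagala, K., Sinop, A. (2026). Efficient online conformal selection with limited feedback. arXiv:2605.14953.
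- Hahn, J., Hirano, K., Karlan, D. (2011). Adaptive experimental design using the propensity score. *J. Bus. Econ. Stat.*
- Hall, P., Heyde, C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.
- Han, W., Qu, L., Zhou, T., Li, Z., Liang, L. (2026). The label complexity of useful class-conditional prediction sets under distribution shift. arXiv:2607.18088.
- Ishida, T., Niu, G., Hu, W., Sugiyama, M. (2017). Learning from complementary labels. *NeurIPS*.
- Kakade, S., Shalev-Shwartz, S., Tewari, A. (2008). Efficient bandit algorithms for online multiclass prediction. *ICML*.
- Li, J., Simchi-Levi, D. (2026). Semiparametric efficiency in sequential experiments: characterization and design via average propensity. arXiv:2606.31190.
- Liu, T., Dobriban, E., Orabona, F. (2026). Online conformal prediction via universal portfolio algorithms. arXiv:2602.03168.
- Neyman, J. (1934). On the two different aspects of the representative method. *JRSS*.
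- Qiao, X., Lin, Y., Ji, K., Wang, X., Yao, T. (2026). Counterfactual online conformal prediction under adaptive logging. arXiv:2609.30811.
- Robins, J., Rotnitzky, A., Zhao, L. (1994). Estimation of regression coefficients when some regressors are not always observed. *JASA*.
- Sadinle, M., Lei, J., Wasserman, L. (2019). Least ambiguous set-valued classifiers with bounded error levels. *JASA*.
- Skalse, J., Pona, E., Simeone, O., Paoletti, N. (2026). Online conformal prediction beyond feedback. arXiv:2608.07139.
- Vovk, V., Gammerman, A., Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
- Wang, B., Zecchin, M., Simeone, O. (2025). Mirror online conformal prediction with intermittent feedback. Preprint.
- Wang, Z., Qiao, X. (2024). Efficient online set-valued classification with bandit feedback. *ICML*. arXiv:2405.04393.
- Wang, Z., Qiao, X. (2025). Generalized prediction set with bandit feedback. *TMLR*.
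- Yang, J., Kim, K., Park, S. (2026). Online conformal prediction with adversarial semi-bandit feedback via regret minimization. arXiv:2604.17984.
- Zrnic, T., Candès, E. (2024). Active statistical inference. *ICML*.

## Appendix A. Proofs

Besides the Chernoff and Hoeffding bounds, we use four standard facts.

**(F1) Freedman's inequality** (Freedman, 1975). Let $M$ be a martingale with $M_0=0$, increments bounded by $U$, and predictable variation $V$. With probability at least $1-2e^{-L}$, we have $|M_t|\le\sqrt{2wL}+\frac23UL$ for all $t$ with $V_t\le w$.

**(F2) Martingale central limit theorem.** For all $\epsilon,C>0$ there is $\gamma>0$ with the following property. Suppose an $\mathbb R^K$-valued martingale starts at zero and has increments bounded by $\gamma$. Suppose also that, with probability at least $1-\gamma$, its terminal predictable covariation is within $\gamma$ of a fixed covariance matrix $\Sigma$ with $\|\Sigma\|\le C$. Then its terminal law is within Prokhorov distance $\epsilon$ of $\mathcal N(0,\Sigma)$. This follows from Hall and Heyde (1980, Corollary 3.1) by the Cramér–Wold device and passage to subsequences.

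**(F3) Gaussian quantiles.** By Anderson (1955), shifting a centered Gaussian cannot increase the probability of a centered cube. Hence $\kappa$ is monotone in the positive semidefinite order. It is continuous, because the law of $\|\mathcal N(0,\Sigma)\|_\infty$ is weakly continuous in $\Sigma$ and has connected support. One coordinate and a union bound give
$$z_\delta\max_k\Sigma_{kk}^{1/2}\le\kappa(\Sigma)\le\sqrt{2\log(2K/\delta)}\,\max_k\Sigma_{kk}^{1/2}. \tag{6}$$

**(F4) Change of measure.** The likelihood ratio of $\mathbb P_{T,f}$ to $\mathbb P$ has second moment at most $e^{\|f\|_\infty^2}$. Thus $\mathbb P_{T,f}(E)\le e^{\|f\|_\infty^2/2}\,\mathbb P(E)^{1/2}$ for every event $E$. In particular, convergence in probability under $\mathbb P$ transfers to $\mathbb P_{T,f}$.

### Proof of Proposition 3.1

We have
$$Z_k-\mathbb 1\{Y=k\}=\bigl(\mathbb 1\{A=k\}/\pi_k-1\bigr)\bigl(\mathbb 1\{Y=k\}-m_k\bigr),$$
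which has mean zero given $(X,Y)$. So does $\varepsilon=(I-\beta\mathbf 1^\top)(Z-e_Y)$.

Now take $m=q$ and condition on $X$. The variables $Z_k-q_k$ have mean zero and variances $v_k$, and at most one of them is nonzero. Hence $\operatorname{Cov}(Z)=\operatorname{diag}(v)$. Since $\Delta-q=(I-\beta\mathbf 1^\top)(Z-q)$, we get $\operatorname{Cov}(\Delta)=\operatorname{diag}(v)-vv^\top/\mathbf 1^\top v$. Unbiasedness gives $\operatorname{Cov}(\Delta)=\operatorname{Cov}(e_Y)+\mathbb E[\varepsilon\varepsilon^\top]$, which is (4). ∎

We record a variational form of (4). For $\xi\in\mathbb R^K$,
$$\xi^\top\Psi\xi=\max_z\Bigl\{2\xi^\top z-\sum_a\frac{\pi_az_a^2}{q_a(1-q_a)}\Bigr\}-\xi^\top(\operatorname{diag}(q)-qq^\top)\xi. \tag{7}$$
The maximum is over $z$ with $\mathbf 1^\top z=0$ and $z_a=0$ whenever $v_a=0$. A Lagrange multiplier gives the maximizer $z_a=v_a(\xi_a-\bar\xi)$, where $\bar\xi=v^\top\xi/\mathbf 1^\top v$. In particular, $\xi^\top\Psi\xi$ is convex in $\pi$.

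### Proof of Theorem 3.2

Drop the index $k$. The process $M_t=\sum_{u\le t}\varepsilon_ug_u$ is a martingale with increments bounded by $U$ and predictable variation $V_t$. The update rule gives
$$\tau^t=\eta(D_t+M_t). \tag{8}$$

Fix $t$, let $M^*=\max_{u\le t}|M_u|$, and consider $u\le t$. If $D_{u-1}>1/\eta+M^*$, then $\tau^{u-1}>1$, so $g_u<0$ and $D_u\le D_{u-1}$. If $D_{u-1}<-M^*$, then $\tau^{u-1}<0$, so $g_u>0$ and $D_u\ge D_{u-1}$. Since $D$ moves by at most $1$ per round, induction gives $|D_t|\le1/\eta+M^*+1$. As $V$ is nondecreasing, (F1) proves the first claim.

For the regret, $-g_t$ is a subgradient of the check loss at $\tau^{t-1}$. Convexity and (8) give
$$T\,\mathrm{Reg}\le\max_{u\in[0,1]}uD_T-\sum_t\mathbb 1\{Y_t=k\}g_t\tau^{t-1},\qquad uD_T\le\frac{1+(\tau^T)^2}{2\eta}+|M_T|.$$
Let $\Omega=\sum_t\mathbb E[\Delta_t^2g_t^2]$. By unbiasedness and by squaring the update,
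$$\mathbb E\sum_t\mathbb 1\{Y_t=k\}g_t\tau^{t-1}=\mathbb E\sum_t\Delta_tg_t\tau^{t-1}=\frac{\mathbb E(\tau^T)^2}{2\eta}-\frac{\eta\Omega}2.$$
Finally, $\mathbb E|M_T|\le\sqrt\Omega\le1/(2\eta)+\eta\Omega/2$. Combining these bounds gives $T\,\mathbb E[\mathrm{Reg}]\le1/\eta+\eta\Omega$. ∎

### Proof of Corollary 3.3

Put $\omega=1/c_k-1$, $a=\sqrt{2\bar\alpha\omega T_kL}$ and $h=2/\eta_k+6L/c_k$. We may take $U=1/c_k$. Both possible values of $g_t$ satisfy $g_t^2=\bar\alpha+(2\alpha-1)g_t$. Therefore
$$V_t\le\omega\sum_{u\le t}\mathbb 1\{Y_u=k\}g_u^2\le\omega(\bar\alpha T_k+|D_t|).$$
Apply Theorem 3.2 with $w=\omega(\bar\alpha T_k+a+h+1)$, for which
$$\sqrt{2wL}\le a+\omega L+\sqrt{2\omega L(h+1)}\le a+2\omega L+\frac{h+1}2.$$
Suppose $t$ is the first time that $|D_t|>a+h$. Then $|D_t|\le a+h+1$, so $V_t\le w$. On the event of the theorem,
$$|D_t|\le a+\frac h2+\frac1{\eta_k}+\frac32-2L+\frac{8L}{3c_k}\le a+h,$$
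a contradiction. ∎

### Proof of Theorem 3.4

**The policy.** Since $1/\hat p_k=\lambda\pi_k/(1-\pi_k)$,
$$\Gamma(\hat p)^2=\lambda^2\sum_j\frac{\pi_j}{1-\pi_j}\sum_{k\ne j}\frac{\pi_k}{1-\pi_k}\ge\lambda^2\sum_j\frac{\pi_j}{1-\pi_j}\sum_{k\ne j}\pi_k=\lambda^2. \tag{9}$$

**The gap.** The bound is trivial unless $T\ge132HL$, so assume this. Extend the data beyond $T$, so that the pilot length $N=\sum_kN_k$ is always defined. By Chernoff bounds, each of the following fails with probability at most $e^{-L}$:

- $\hat p_k\ge p_k/2$. Failure means fewer than $n_0$ successes in $\lfloor2n_0/p_k\rfloor$ trials.
- $\hat p_k\le2p_k$. Failure requires $n_0$ successes in $\lfloor n_0/(2p_k)\rfloor$ trials.
- $T_k\ge Tp_k/2$.
- Class $k$ occurs at most $36HLp_k$ times in the first $\lfloor18HL\rfloor$ rounds.

Apply Corollary 3.3 to the second phase, conditionally on the pilot and the data. All these events hold for all $k$ with probability at least $1-6Ke^{-L}=1-\delta$.

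On this event, $N\le2n_0H\le18HL$. By (9), $\lambda\le2\Gamma$, and so $1/\pi_k-1=\lambda\hat p_k\le4\Gamma p_k$. Hence
$$|D_{T,k}|\le36HLp_k+\sqrt{8\bar\alpha\Gamma p_kT_kL}+\frac{p_k}2\sqrt{2\bar\alpha\Gamma T}+6L(1+4\Gamma p_k).$$
Divide by $T_k\ge Tp_k/2$, and use $L\ge2$ and $\Gamma\le H$. The four terms become at most $72HL/T$, $4\sqrt{\bar\alpha\Gamma L/T}$, $\sqrt{\bar\alpha\Gamma L/T}$ and $60HL/T$.

**The regret.** For any $T$, the pilot contributes at most $N$ to $T\,\mathrm{Reg}_k$. We have $\hat p_k\le1$, so $\lambda\ge K-1\ge1$. Both $\lambda$ and $1/\hat p_k$ are at most $H(\hat p)=N/n_0$. Given the pilot, Theorem 3.2 bounds the expected contribution of the second phase by
$$\frac1{\eta_k}+\frac{\eta_kTp_k}{\pi_k}\le17\sqrt{T/\bar\alpha}\;\frac N{n_0}.$$
Since $\mathbb EN=n_0H\le9HL$, the claim follows. ∎

### A lemma on consistency

**Lemma A.1.** *Let Assumption 3.5 hold.*

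1. *Consider a threshold learner on a deterministic block of $\ell$ rounds. Suppose that, for each $k$, its expected regret on the block and the block average of $\mathbb E|s^{t-1}(X_t,k)-s(X_t,k)|$ are at most $\epsilon$. Then $\ell^{-1}\sum_t\mathbb P(\widehat{\mathcal C}_t\ne\mathcal C^*(X_t))=\mathcal O(\epsilon^{1/3})$.*
2. *If $s(x,k)=q_k(x)$, then any learner with $\mathrm{CvgGap}\to0$ in probability and $\limsup T^{-1}\sum_t\mathbb E|\widehat{\mathcal C}_t|\le\mathbb E|\mathcal C^*(X)|$ is consistent.*

*Proof.* (1) Let $\mathcal R_k(\tau)=\mathbb E[\mathbb 1\{Y=k\}\rho_\alpha(s(X,k),\tau)]$. The check loss is 1-Lipschitz in the score, and $\tau_k^{t-1}$ is independent of $(X_t,Y_t)$. So the block average of $\mathbb E\mathcal R_k(\tau_k^{t-1})-\mathcal R_k(\tau_k^*)$ is at most $3\epsilon$.

The function $\mathcal R_k$ is convex, with derivative $p_k[P(s(X,k)<\tau\mid Y=k)-\alpha]$ near $\tau_k^*$. Thus, for some $c'>0$ and all small $u$, its excess is at least $c'u^2$ whenever $|\tau-\tau_k^*|\ge u$.

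A disagreement on label $k$ requires $|\tau_k^{t-1}-\tau_k^*|\ge u$, or a score error of at least $u$, or $|s(X_t,k)-\tau_k^*|\le2u$. By Markov's inequality and the density bound, its average probability is $\mathcal O(\epsilon/u^2+\epsilon/u+u)$. Take $u=\epsilon^{1/3}$.

(2) Assumption 3.5 forces $\tau_k^*>0$. Expanding the indicators gives the Neyman–Pearson identity
$$\sum_k\frac{\mathbb E\bigl[|q_k(X_t)-\tau_k^*|\,\mathbb 1\{g_{t,k}\ne g_k^*(X_t)\}\bigr]}{\tau_k^*}=\mathbb E|\widehat{\mathcal C}_t|-\mathbb E|\mathcal C^*(X)|-\sum_k\frac{\mathbb E[\mathbb 1\{Y_t=k\}g_{t,k}]}{\tau_k^*}.$$
The time average of the right side has limit superior at most zero. Since $P(q_k(X)=\tau_k^*)=0$, consistency follows. ∎

### Proof of Theorem 3.6, Part 1

Every design in $\mathcal D_T$ satisfies $|\Delta_k|,|\varepsilon_k|\le U:=(K+2)\max(K,\log T)$.

**Step 1: regret and consistency.** By Theorem 3.2, a phase of length $\ell\in\{n,T-n\}$ has expected regret $\tilde{\mathcal O}(\ell^{-1/2})$. Cumulative regret is subadditive over phases, which gives the regret claim. By Lemma A.1, there is $c_1>0$ such that in each phase
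$$\ell^{-1}\sum_t\mathbb P\bigl(\widehat{\mathcal C}_t\ne\mathcal C^*(X_t)\bigr)=\mathcal O(T^{-c_1}). \tag{10}$$

**Step 2: the selected design.** Let $\Sigma^d=\mathbb E[W(X)Q^d(X,Y)W(X)]$. The pilot pulls uniformly, so the matrices $KB_tW(X_t)Q^d(X_t,A_t)W(X_t)$ are i.i.d. with mean $\Sigma^d$ and norm $\tilde{\mathcal O}(1)$. Also $\hat p_k-p_k=\mathcal O_P(n^{-1/2})$. Chebyshev's inequality, a union bound and (10) give
$$\max_{d\in\mathcal D_T}\|\widehat\Sigma^d-\Sigma^d\|=o_P(1).$$

Comparing $\hat d$ with $d_1$ and using (6) shows that $\widehat\Sigma^{\hat d}$ and $\Sigma^{\hat d}$ lie in a fixed compact set with probability tending to one. By continuity, $\kappa(\Sigma^{\hat d})\le\kappa(\Sigma^{d_j})+o_P(1)$ for every fixed $j$.

Let $\pi$ be a policy bounded below by $c_0>0$. By martingale convergence along the partitions and rational rounding, the design $(\pi,q,v/\mathbf 1^\top v)$ is an almost sure limit of listed designs whose policies are at least $c_0/2$. The matrix $Q^d$ is continuous in the values of the design. By dominated convergence and Proposition 3.1, the corresponding matrices $\Sigma^{d_j}$ converge to $\Sigma(\pi)$. Hence
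$$\kappa(\Sigma^{\hat d})\le r^*+o_P(1). \tag{11}$$

**Step 3: the final threshold is negligible.** Let $\eta=(\log T)/\sqrt T$ and $a=T^{1/4}$. Suppose $\tau_k^T>1+\eta(U+a)$. Just after its last visit to $(-\infty,1]$, the threshold is at most $1+\eta U$, and from then on $g_{t,k}=\alpha-1$. Hence $\sum_{t=T-j+1}^T\Delta_{t,k}<-a$ for some $j\le T-n$. The same conclusion follows if $\tau_k^T<-\eta(U+a)$.

Given the pilot, these $\Delta_{t,k}$ are i.i.d. with mean $p_k$. By Hoeffding's inequality, the probability of that conclusion is at most
$$\sum_{j\le T}\exp\Bigl(-\frac{(a+jp_k)^2}{2jU^2}\Bigr)\le Te^{-2ap_k/U^2}\to0.$$
Thus $\tau_k^T/\eta=o_P(\sqrt T)$. The pilot has length $o(\sqrt T)$, so (8) gives
$$D_{T,k}=-\sum_{t>n}\varepsilon_{t,k}g_{t,k}+o_P(\sqrt T). \tag{12}$$

**Step 4: the Gaussian limit.** Let $W_t=\operatorname{diag}(g_{t,k}/p_k)$ and $\widetilde M=T^{-1/2}\sum_{t>n}W_t\varepsilon_t$. Under any data distribution, the summands have mean zero given the past and $(X_t,Y_t)$. They are of size $\tilde{\mathcal O}(T^{-1/2})$. By (10) and Chebyshev's inequality, the predictable covariation is
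$$\frac1T\sum_{t>n}W_tQ^{\hat d}(X_t,Y_t)W_t=\Sigma^{\hat d}+o_P(1).$$
By (F4), this relation, (11), (12) and $T_k/T\to p_k$ also hold in probability under $\mathbb P_{T,f}$.

Apply (F2) under $\mathbb P_{T,f}$, conditionally on the pilot. The conditional law of $\widetilde M$ is within Prokhorov distance $o_P(1)$ of $\mathcal N(0,\Sigma^{\hat d})$. By (12), $\sqrt T\,\mathrm{CvgGap}=\|\widetilde M\|_\infty+o_P(1)$. With (11), this shows that every $r>r^*$ is attained. ∎

### Proof of Theorem 3.6, Part 2

We put a Gaussian prior on finitely many perturbations of $P$. Given everything the learner observes, its coverage errors are then approximately Gaussian, with a covariance that it cannot make small. We first identify this covariance.

Let $\mathcal H=\{f\in L^2(P):\mathbb E[f\mid X]=0\}$, and choose a dense sequence $f_1,f_2,\dots$ of bounded functions in $\mathcal H$. For $n\ge1$, put $F=(f_1,\dots,f_n)^\top$, and let $\phi(x,y)=W(x)e_y$. Write $O=(X,A,B)$ and $\bar F=\mathbb E[F\mid O]$. The law of $Y$ given $O$ does not depend on the policy. For any policy $\pi$, with zero coordinates allowed, define
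$$R(\pi)=\mathbb E_\pi\operatorname{Cov}(\phi\mid O),\qquad G(\pi)=\mathbb E_\pi\operatorname{Cov}(\phi,F\mid O),\qquad J(\pi)=\mathbb E_\pi[\bar F\bar F^\top],$$
$$\Sigma_n(\pi)=R+G(J+I/n)^{-1}G^\top.$$

**Lemma A.2.** *For every $r<r^*$ there is $n$ with $\inf_\pi\kappa(\Sigma_n(\pi))>r$.*

*Proof.* For $w\in\mathbb R^K$, completing the square gives
$$w^\top\Sigma_n(\pi)w=\max_{\theta\in\mathbb R^n}\bigl\{\Phi(\theta^\top F)-|\theta|^2/n\bigr\},$$
where
$$\Phi(f)=\mathbb E_\pi\bigl[\operatorname{Var}(w^\top\phi\mid O)+2\operatorname{Cov}(w^\top\phi,f\mid O)-\mathbb E[f\mid O]^2\bigr].$$
So $w^\top\Sigma_n(\pi)w$ is convex in $\pi$ and increases with $n$ to $\sup_{f\in\mathcal H}\Phi(f)$.

Put $\varphi=w^\top\phi-\mathbb E[w^\top\phi\mid X]$ and $u=\varphi+f\in\mathcal H$. Then
$$\Phi(f)=\mathbb E_\pi\bigl[2\varphi u-\mathbb E[u\mid O]^2-\varphi^2\bigr].$$
Given $X=x$, set $\xi=W(x)w$ and $z_a=q_a(x)u(x,a)$, so that $\mathbf 1^\top z=0$. If $A=a$, then $\mathbb E[u\mid O]$ equals $z_a/q_a$ with probability $q_a$, and $-z_a/(1-q_a)$ otherwise. The conditional mean of the bracket is therefore the right side of (7) evaluated at $z$. When $\pi$ is bounded away from zero, the maximizer in (7) corresponds to the bounded function $u(x,a)=(1-q_a)(\xi_a-\bar\xi)/\pi_a$. Hence $\Sigma_n(\pi)\uparrow\Sigma(\pi)$ for such policies.

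Suppose the lemma fails. Then there are $r'<r^*$ and policies $\pi^n$ with $\kappa(\Sigma_n(\pi^n))\le r'$ for all $n$. Policies form a weak-star sequentially compact subset of $L^\infty(P_X)^K$, so a subsequence converges to a policy $\pi$. Each of $R,G,J$ has the form $\mathbb E\sum_a\pi_a(X)h_a(X)$ with bounded $h_a$, and is thus weak-star continuous. By monotonicity in $n$, for every fixed $j$,
$$\kappa(\Sigma_j(\pi))=\lim_n\kappa(\Sigma_j(\pi^n))\le r'.$$
By (6), $\Sigma_j(\pi)$ increases to a finite matrix $\Sigma_\infty$, and $\kappa(\Sigma_\infty)\le r'$.

Let $\pi^{\mathrm u}$ be the uniform policy. Convexity, followed by $j\to\infty$, gives
$$\Sigma\bigl((1-\epsilon)\pi+\epsilon\pi^{\mathrm u}\bigr)\preceq\Sigma_\infty+\epsilon\Sigma(\pi^{\mathrm u}).$$
Letting $\epsilon\to0$ yields $r^*\le r'$, a contradiction. ∎

Now suppose that a consistent learner attains $r<r^*$. Fix $r<r_1<r_2<r_3<r^*$, and fix $n$ with $\inf_\pi\kappa(\Sigma_n(\pi))>r_3$. Write $\mathbb P_\theta=\mathbb P_{T,\theta^\top F}$, which is defined for each fixed $\theta$ once $T$ is large. Let $\mathcal G$ be generated by the learner's random seed and $O_1,\dots,O_T$. Expectations without a subscript are under $\mathbb P$.

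**Step 1: separating the learner's influence.** Define $\Xi\in\mathbb R^K$ by
$$\Xi_k=\frac1{\sqrt T}\sum_t\phi_k(X_t,Y_t)+\frac1{p_k\sqrt T}\sum_tq_k(X_t)\bigl(g_{t,k}-g_k^*(X_t)\bigr).$$
The second sum is $\mathcal G$-measurable. Moreover,
$$D_{T,k}-p_k\sqrt T\,\Xi_k=\sum_t\bigl(\mathbb 1\{Y_t=k\}-q_k(X_t)\bigr)\bigl(g_{t,k}-g_k^*(X_t)\bigr).$$
Under $\mathbb P$ this is a martingale, and its second moment is $o(T)$ by consistency. Using (F4) and $T_k/T\to p_k$, we obtain for every $\theta$
$$\liminf_T\mathbb P_\theta(\|\Xi\|_\infty\le r_1)\ge1-\delta. \tag{13}$$

**Step 2: the average policy.** Let $\widehat R,\widehat G,\widehat J$ be the averages over $t$ of $\operatorname{Cov}(\phi\mid O_t)$, $\operatorname{Cov}(\phi,F\mid O_t)$ and $\bar F_t\bar F_t^\top$. Set
$$\widehat\Sigma=\widehat R+\widehat G(\widehat J+I/n)^{-1}\widehat G^\top,\qquad S=T^{-1/2}\sum_t\bar F_t.$$
These matrices are uniformly bounded. Let $\bar\pi=T^{-1}\sum_t\pi_t$, which is a random policy. The differences $\widehat R-R(\bar\pi)$, $\widehat G-G(\bar\pi)$ and $\widehat J-J(\bar\pi)$ are averages of bounded martingale differences, and hence are $o_P(1)$. It follows that $\mathbb P(\kappa(\widehat\Sigma)\ge r_3)\to1$.

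The $\bar F_t$ are also bounded martingale differences, so $\mathbb E|S|^2=\mathcal O(1)$. For $b>0$, let $E_b=\{|S|\le b,\ \kappa(\widehat\Sigma)\ge r_3\}\in\mathcal G$. By (F4),
$$\limsup_T\mathbb P_\theta(E_b^c)\le\min(1,C_\theta/b), \tag{14}$$
where $C_\theta$ is finite and continuous in $\theta$.

**Step 3: Gaussian approximation.** The learner's decisions depend on the labels only through the $O_t$. Hence, under $\mathbb P_\theta$, the labels are independent given $\mathcal G$, and the law of $Y_t$ depends only on $O_t$. For the same reason, the likelihood ratio of $\mathbb P_\theta$ to $\mathbb P$ on $\mathcal G$ is
$$\prod_t\Bigl(1+\frac{\theta^\top\bar F_t}{\sqrt T}\Bigr)=(1+o(1))\Lambda_\theta,\qquad\Lambda_\theta=\exp\Bigl(\theta^\top S-\frac12\theta^\top\widehat J\theta\Bigr).$$
Since $F$ and $\phi$ are bounded, all remainders in this step are uniform over sample paths for fixed $\theta$.

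Bayes' rule gives
$$\mathbb E_\theta[\phi\mid O_t]=\mathbb E[\phi\mid O_t]+T^{-1/2}\operatorname{Cov}(\phi,F\mid O_t)\theta+\mathcal O(1/T).$$
So, given $\mathcal G$, the vector $\Xi$ has mean $\mu+\widehat G\theta+o(1)$ and covariance $\widehat R+o(1)$, where $\mu$ is $\mathcal G$-measurable and does not depend on $\theta$. Let $h(\theta)$ be the mass that $\mathcal N(\mu+\widehat G\theta,\widehat R)$ gives to $[-r_2,r_2]^K$. By (F2),
$$\mathbb P_\theta(\|\Xi\|_\infty\le r_1\mid\mathcal G)\le h(\theta)+o(1).$$
Together with (13) and (14), this yields
$$1-\delta\le\liminf_T\mathbb E\bigl[\mathbb 1_{E_b}\Lambda_\theta h(\theta)\bigr]+\min(1,C_\theta/b). \tag{15}$$

**Step 4: averaging over $\theta$.** Let $\nu=\mathcal N(0,nI)$. The measure $\Lambda_\theta\,\nu(d\theta)$ is a multiple of a Gaussian with covariance $(\widehat J+I/n)^{-1}$. Mixing $\mathcal N(\mu+\widehat G\theta,\widehat R)$ over that Gaussian produces a Gaussian with covariance $\widehat\Sigma$. By Anderson's inequality,
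$$\int\Lambda_\theta h(\theta)\,d\nu\le\mathcal N(0,\widehat\Sigma)\bigl([-r_2,r_2]^K\bigr)\int\Lambda_\theta\,d\nu.$$

On $E_b$, the matrix $\widehat\Sigma$ lies in a fixed compact set on which $\kappa\ge r_3>r_2$. The probability of the cube is upper semicontinuous in the covariance and is below $1-\delta$ on this set. It is therefore at most $1-\delta-\zeta$, for some $\zeta>0$ independent of $b$ and $T$.

Next, $\mathbb E[\mathbb 1_{E_b}\Lambda_\theta]$ has limit superior at most $1$, and it is dominated by the $\nu$-integrable function $e^{b|\theta|}$. By the reverse Fatou lemma, $\limsup_T\int\mathbb E[\mathbb 1_{E_b}\Lambda_\theta]\,d\nu\le1$. Integrating (15) and applying Fatou's lemma now gives
$$1-\delta\le1-\delta-\zeta+\int\min(1,C_\theta/b)\,d\nu.$$
The integral tends to zero as $b\to\infty$, a contradiction. ∎

### Proof of Corollary 3.7

**Part 1.** By (4),
$$\Psi_{kk}\le v_k-q_k(1-q_k)\le q_k(1/\pi_k-1). \tag{16}$$
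Hence $\Sigma_{kk}(\pi)\le(b_k-p_k)/p_k^2$, and (6) applies.

**Part 2.** Suppose $q(x)$ has at most two nonzero coordinates. Pull a most probable label with probability $1-\epsilon$, and a uniform label otherwise. If the support is a single label, then $\Psi=0$. If it is $\{a,a'\}$, the only nonzero diagonal entries of $\Psi$ equal
$$q_aq_{a'}\Bigl(\frac1{\pi_a+\pi_{a'}}-1\Bigr)\le\frac\epsilon{1-\epsilon}.$$
Letting $\epsilon\to0$ gives $r^*=0$.

Conversely, $\Psi_{kk}$ is the mean squared error of a predictor of $\mathbb 1\{Y=k\}$ based on $O$. It is therefore at least the mean conditional variance:
$$\Psi_{kk}\ge\sum_{a\ne k}\pi_a\frac{q_k(1-q_a-q_k)}{1-q_a}\ge\sum_{a\ne k}\pi_aq_k(1-q_a-q_k).$$
Summing over $k$ gives $\operatorname{tr}\Psi\ge2q_{(2)}q_{(3)}$, where $q_{(i)}$ is the $i$-th largest coordinate. Since $|W_{kk}|\ge\bar\alpha$, every policy has $\operatorname{tr}\Sigma(\pi)\ge2\bar\alpha^2\,\mathbb E[q_{(2)}q_{(3)}]$. If three labels are possible with positive probability, then (6) gives $r^*>0$.

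**Part 3.** For the upper bound, take the constant policy $\pi_k=1/(1+\lambda p_k)$, with $\lambda$ chosen so that it sums to one. We have $\mathbb E[g_k^*(X)^2q_k(X)]=\bar\alpha p_k$. So (16) and (9) give $\Sigma_{kk}\le\bar\alpha\lambda\le\bar\alpha\Gamma$, and (6) applies.

For the lower bound, let $X$ be uniform on $[0,1]$ and independent of $Y\sim p$, and let $s(x,k)=x$. Assumption 3.5 holds, and all $g_k^*$ equal one function $g$ with $\mathbb Eg^2=\bar\alpha$. For any policy $\pi'$, convexity and Jensen's inequality give
$$\Sigma_{kk}(\pi')\ge\bar\alpha\,\Psi_{kk}(p,\pi)/p_k^2,\qquad\pi=\mathbb E[g(X)^2\pi'(X)]/\bar\alpha.$$
By (6), it suffices to show that $\mu:=2\max_k\Psi_{kk}(p,\pi)/p_k^2$ is at least $2\Gamma/25$.

Order the classes so that $p_1\le\dots\le p_K$. Then $\sigma_k^2=p_k(1-p_k)$ is nondecreasing in $k$. Put $\gamma=1-\pi_1$ and $u_k=1/(1+\mu p_k)$. For $k<K$, the Cauchy–Schwarz inequality gives
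$$\sum_{j\ne k}v_j\ge\sigma_k^2\sum_{j>k}\frac1{\pi_j}\ge\frac{\sigma_k^2(K-k)^2}\gamma.$$
For such $k$ we also have $p_k\le1/2$, so $\Psi_{kk}\le\mu p_k\sigma_k^2$. Therefore
$$u_k\le\frac{\sigma_k^2}{\Psi_{kk}+\sigma_k^2}=\frac{\sigma_k^2}{v_k}+\frac{\sigma_k^2}{\sum_{j\ne k}v_j}\le\pi_k+\frac\gamma{(K-k)^2}.$$

Since $K\ge3$, the case $k=1$ gives $\gamma\le\frac43(1-u_1)$. The cases $2\le k<K$ sum to at most $\frac83\gamma$, and $u_K\le u_{K-1}\le2\gamma$. Hence
$$\sum_{k\ge2}u_k\le7(1-u_1)=\frac{7\mu}{1/p_1+\mu}.$$
Let $H'=\sum_{k\ge2}1/p_k$. For $k\ge2$ we have $1/p_k\le\min(1/p_1,H')$, so
$$\sum_{k\ge2}u_k\ge\max\Bigl\{\frac{H'}{1/p_1+\mu},\ \frac{H'}{H'+\mu}\Bigr\}.$$
The first entry gives $H'\le7\mu$. The second gives $H'/p_1\le6\mu H'+7\mu^2\le49\mu^2$. Finally,
$$\Gamma^2\le2H'/p_1+H'^2\le147\mu^2\le(25\mu/2)^2.\qquad∎$$
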